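# Policy Switching in Reinforcement Learning: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract:** The policy-switching theorem of Li, Bulitko and Greiner, also known as the performance difference lemma, writes the difference between the values of two policies as a weighted sum of advantages. We prove it by adding up the rewards on one random tree in two ways. The four terms that result are the four terms of the theorem, each read off from its definition. The proof needs no Bellman equation, flow equation, matrix inverse or limit of intermediate policies. We then derive all of their bounds on focused learning, for any finite number of actions.

**Key Words:** reinforcement learning, performance difference lemma, double counting, state importance.

**Category:** I.2.6 [Artificial Intelligence]: Learning

## 1 Introduction

An agent that learns to steer a vehicle or stock a warehouse must repeatedly decide whether a new *policy* is better than its old one. The comparison is indirect, because one changed decision alters the situations in which all later decisions are made.

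Take a courier who is trying a new route. At each junction she can ask how much she would gain by following the new route for one more road before returning to her old habits, instead of returning to them at once. This gain is called an *advantage*. The *policy-switching theorem* [Li et al., 2007, Theorem 1] says that her advantages, discounted and summed along the new route, equal in expectation the whole gain from changing routes. Every result of that paper on classification-based reinforcement learning (RL) rests on this theorem, which had appeared in [Kakade and Langford, 2002].

Short proofs of the theorem are known. Each first establishes some auxiliary facts about expected values and then combines them. Our proof removes that first stage. We draw the new route, attach a run of the old policy at every junction, and cut the resulting tree into paths in two ways. Equating the two totals gives the theorem.

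Section 2 fixes notation, which Table 1 collects. Section 3 describes the known proofs, gives a small example, and discusses related work. Section 4 proves the theorem and its consequences for batch and online RL. Section 5 concludes.

Table 1: Glossary

| Symbol | Meaning |
|---|---|
| $R(\rho)$ | return of the run $\rho$ (1) |
| $\mathcal V(\pi)$ | policy value (2) |
| $Q^\pi(s,a)$ | action value (3) |
| $d^{\pi}(s)$ | discounted number of visits (4) |
| $G^\nu(s,\nu\to\tau)$ | advantage (5) |
| $G^\pi(s)$, $G^\pi(s,\sigma)$ | importance of a state, cost of a decision (10) |

## 2 Foundations

We work in a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, start distribution $D$ and discount factor $\gamma\in(0,1)$. A *transition* from state $s$ under action $a$ produces a reward with mean $\mathcal R^a_s$ and absolute value at most $R_{\max}$. It leads to state $s'$ with probability $\mathcal P^a_{ss'}$. Each transition uses its own independent randomness. Rewards affect the expectations below only through their means.

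A *run* $\rho$ is an infinite sequence of consecutive transitions. If its rewards are $r_1,r_2,\dots$, its *return* is

$$R(\rho)=r_1+\gamma r_2+\gamma^2r_3+\cdots. \tag{1}$$

For a policy $\pi:\mathcal S\to\mathcal A$, define

$$\mathcal V(\pi)=\mathbf E\{R(\rho)\mid \rho\text{ starts from }D\text{ and follows }\pi\}, \tag{2}$$

$$Q^\pi(s,a)=\mathbf E\{R(\rho)\mid \rho\text{ starts in }s\text{, takes }a\text{, and then follows }\pi\}, \tag{3}$$

$$d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr\{s_t=s\}, \tag{4}$$

where $s_0,s_1,\dots$ are the states of the run in (2). The *advantage* of $\tau$ over $\nu$ in state $s$ is

$$G^\nu(s,\nu\to\tau)=Q^\nu(s,\tau(s))-Q^\nu(s,\nu(s)). \tag{5}$$

These are the definitions of [Li et al., 2007], where $d^\pi$ is written $d^{\pi,D}$. The theorem to be proved is that $\mathcal V(\tau)-\mathcal V(\nu)=\sum_sG^\nu(s,\nu\to\tau)\,d^\tau(s)$.

## 3 Comparing Two Policies

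This section provides comparison and intuition. None of it is used in the proofs.

### 3.1 Proofs Based on the Bellman Equation

Put $V^\pi(s)=Q^\pi(s,\pi(s))$. Let $P_\tau$ and $r_\tau$ be the transition matrix and mean reward vector of $\tau$, and let $G$ be the vector of advantages. Most proofs start by deriving the Bellman equation for $Q^\nu$, which gives

$$G=r_\tau+\gamma P_\tau V^\nu-V^\nu. \tag{6}$$

There are four common ways to continue.

- *Unrolling.* Substitute (6) into itself repeatedly and let the remainder vanish [Li et al., 2007].
- *Telescoping.* Add and subtract $\gamma^tV^\nu(s_t)$ inside the return of $\tau$, and identify the conditional means of the new terms by (6) [Kakade and Langford, 2002]. Potential-based shaping uses the same cancellation [Ng et al., 1999].
- *Inversion.* Use the Bellman equation of $\tau$ to rewrite (6) as $G=(I-\gamma P_\tau)(V^\tau-V^\nu)$, and expand the inverse as a power series. This approach goes back to [Howard, 1960].
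- *Flow.* Show that the row vector $d^\tau$ satisfies $d^\tau=D+\gamma d^\tau P_\tau$ and $d^\tau r_\tau=\mathcal V(\tau)$, and multiply (6) by it [Cheng et al., 2020, Lemma 2]. A recent finite-horizon version is [Viano et al., 2026, Lemma E.9].

### 3.2 Proofs Based on Hybrid Policies

Another proof introduces the nonstationary policies that follow $\tau$ for $t$ steps and $\nu$ afterwards. It computes the difference between consecutive values by cancelling the rewards of the first $t$ steps, and then sums these differences. See [Ross and Bagnell, 2014] and [Foster and Rakhlin, 2023] for finite horizons. With an infinite horizon, one must also show that the values converge to $\mathcal V(\tau)$.

### 3.3 Counting versus Cancelling

Let the courier's new route consist of two roads, paying 1 and 6, with no discounting. Suppose her old habits would earn 4 from the start and 2 from the middle junction.

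```
start ---1--- middle ---6--- end
  |             |
  4             2
  |             |
 end           end
```

Figure 1: The new route is horizontal, and the old policy's runs are vertical.

Figure 1 consists of the new route and the two vertical runs. It also consists of the first vertical run, the path that takes one new road and turns down, and the last road. Therefore

$$7+(4+2)=4+(3+6).$$

Rearranged, this is $7-4=(3-4)+(6-2)$: the total gain is the sum of the two advantages. The general proof is the same count.

### 3.4 Related Work

Trees of this shape are familiar. Rollouts estimate action values [Tesauro and Galperin, 1997], and the *vine* scheme of [Schulman et al., 2015] attaches rollouts to a trunk trajectory for that purpose. The closest earlier idea we know is that of [Cao, 2004], who builds average-reward difference formulas from sample paths by attaching auxiliary paths where a perturbed chain departs from the original one. We attach a path at every step, so we never need to know when paths separate or merge.

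Our proof is also related to those above. The paths from the root into the branches of our tree are runs of the hybrid policies, and replacing each branch by its conditional mean recovers the telescoping identity. Our contribution is the pair of partitions of the tree, which yields the theorem directly from the definitions. We know of no earlier proof in this form, although so short an argument may be folklore.

Finite-sample analyses of cost-sensitive policy iteration, which we do not pursue, can be found in [Lazaric et al., 2016].

## 4 Policy Switching and Focused Learning

We number the results as in [Li et al., 2007].

### 4.1 The Policy-Switching Theorem

**Theorem 1.** *For any two policies $\nu$ and $\tau$,*

$$\mathcal V(\tau)-\mathcal V(\nu)=\sum_{s\in\mathcal S}G^\nu(s,\nu\to\tau)\,d^\tau(s). \tag{7}$$

```
   spine and teeth               tooth 0 and hooks

s0 --- s1 --- s2 --- ...      s0    s0 --- s1    s1 --- s2   ...
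                              |            |            |
s0     s1     s2              |            |            |
|      |      |               :            :            :
:      :      :
```

Figure 2: One tree, cut in two ways. Horizontal transitions follow $\tau$ and vertical ones follow $\nu$.

*Proof.* Run $\tau$ from $s_0\sim D$, and call this run $s_0,s_1,\dots$ the *spine*. From each $s_t$ start a fresh run of $\nu$, called *tooth* $t$. Let *hook* $t$ be the spine transition from $s_t$ to $s_{t+1}$ followed by tooth $t+1$.

The spine and the teeth partition the transitions of this tree. So do tooth $0$ and the hooks (Figure 2). Weight the reward of each transition by $\gamma^k$, where $k$ is the number of transitions between it and the root. Adding up in the two ways gives

$$R(\text{spine})+\sum_{t\ge0}\gamma^tR(\text{tooth }t)=R(\text{tooth }0)+\sum_{t\ge0}\gamma^tR(\text{hook }t). \tag{8}$$

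Tooth $t$ and hook $t$ use none of the randomness that determines $s_t$. Given $s_t=s$, they are thus the runs that define $Q^\nu(s,\nu(s))$ and $Q^\nu(s,\tau(s))$. By (2)–(4), the expectation of (8) is

$$\mathcal V(\tau)+\sum_sd^\tau(s)\,Q^\nu(s,\nu(s))=\mathcal V(\nu)+\sum_sd^\tau(s)\,Q^\nu(s,\tau(s)), \tag{9}$$

which is (7). Regrouping and taking expectations term by term are valid because the absolute weighted rewards sum to at most $R_{\max}\sum_{k\ge0}(k+2)\gamma^k<\infty$. □

Table 2 shows the sense in which this proof is simpler. Every proof listed, including ours, uses the Markov property and term-by-term expectation of a convergent series. The table records what else must be established when one starts from (1)–(5).

Table 2: Ingredients of the proofs of Theorem 1

| Proof | Auxiliary facts about expected values | Main step |
|---|---|---|
| Unrolling | Bellman equation; vanishing remainder | repeated substitution |
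| Telescoping | Bellman equation | insert cancelling terms and regroup |
| Inversion | two Bellman equations; $d^\tau=D(I-\gamma P_\tau)^{-1}$ | solve a linear system |
| Flow | Bellman equation; flow equation; $d^\tau r_\tau=\mathcal V(\tau)$ | multiply and cancel |
| Hybrid | difference of consecutive values; their limit | telescope |
| Double counting | none | regroup |

The saving is necessarily modest, since the earlier proofs are short. If the auxiliary facts are taken as given, inversion and flow each take about a line. The double count is complete without those facts, and every term it writes down becomes a term of the theorem.

### 4.2 Consequences for Batch Reinforcement Learning

Define the *importance* of a state, and the *cost* of a policy $\sigma$ in that state, by

$$G^\pi(s)=\max_aQ^\pi(s,a)-\min_aQ^\pi(s,a),\qquad G^\pi(s,\sigma)=\max_aQ^\pi(s,a)-Q^\pi(s,\sigma(s)). \tag{10}$$

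For two actions these are the quantities of [Li et al., 2007], who suggest this extension of importance to more actions in a footnote. A policy is *greedy* for $\pi$ if its cost is zero in every state.

A finite discounted MDP has a policy $\pi^*$ that is optimal from every start state and greedy for itself [Puterman, 1994, Chapter 6]. We write $G^*$ for $G^{\pi^*}$, and $\mathcal L(\sigma)=\mathcal V(\pi^*)-\mathcal V(\sigma)$ for the *policy loss*.

A batch learner chooses $\sigma$ from a class $\Pi$. A *cost-sensitive* learner minimizes $\sum_sG^*(s,\sigma)$. A *cost-insensitive* learner minimizes the *error*, the fraction of states in which $\sigma$ differs from $\pi^*$.

**Corollary 2.** *Every policy $\sigma$ satisfies $\mathcal L(\sigma)=\sum_sG^*(s,\sigma)\,d^\sigma(s)$.*

*Proof.* Take $\nu=\pi^*$ and $\tau=\sigma$ in Theorem 1. The advantage is then $-G^*(s,\sigma)$. □

**Theorem 3.** *If $\sum_sG^*(s,\sigma)\le\epsilon\sum_sG^*(s)$, then*

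$$\mathcal L(\sigma)\le\frac{\epsilon}{1-\gamma}\sum_sG^*(s).$$

*Proof.* In Corollary 2, the costs are nonnegative and $d^\sigma(s)\le1/(1-\gamma)$. □

These two deductions are the original ones. For the negative result we specialize the original example so that every transition leads to the same state, which removes the need to tune its parameters.

**Theorem 4.** *For all $\gamma,\epsilon,\xi\in(0,1)$, there are a two-action MDP and a class $\Pi$ in which the cost-insensitive choice $\sigma$ has error at most $\epsilon$ and*

$$\mathcal L(\sigma)>\frac{1-\xi}{1-\gamma}\sum_sG^*(s).$$

*The cost-sensitive choice from the same class has zero loss.*

*Proof.* Take states $1,\dots,N$ with $N\ge\max\{3,1/\epsilon\}$. The agent starts in state 1, and every transition leads there. Action $b$ pays nothing. Action $a$ pays 1 in state 1 and $\xi/(N-1)$ elsewhere. For every $\pi$, the difference $Q^\pi(s,a)-Q^\pi(s,b)$ equals this payment. Hence the only greedy policy is "always $a$", which is therefore $\pi^*$, and $\sum_sG^\pi(s)=1+\xi$.

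Let $\Pi=\{\sigma,\sigma'\}$, where $\sigma$ takes $b$ exactly in state 1 and $\sigma'$ takes $a$ exactly in state 1. Their errors are $1/N$ and $1-1/N$, and their total costs are $1$ and $\xi$. So the cost-insensitive learner chooses $\sigma$ and the cost-sensitive learner chooses $\sigma'$. The losses are $1/(1-\gamma)$ and $0$. The claim follows from $1>(1-\xi)(1+\xi)$. □

### 4.3 Consequences for Online Reinforcement Learning

An online learner holds a policy $\pi$ and chooses $\sigma\in\Pi$ to approximate a policy $\pi'$ that is greedy for $\pi$. Its costs are now $G^\pi(s,\sigma)$, and its error is measured against $\pi'$. The next proof replaces the original case analysis by one identity.

**Corollary 5.** *If $|d^{\pi'}(s)-d^\sigma(s)|\le\eta$ for every $s$, then*

$$\mathcal V(\pi')-\mathcal V(\sigma)\le\sum_sG^\pi(s,\sigma)\,d^\sigma(s)+\eta\sum_sG^\pi(s).$$

*Proof.* Let $g(s)=G^\pi(s,\pi\to\pi')$, so that $0\le g(s)\le G^\pi(s)$. The advantage of $\sigma$ over $\pi$ is $g(s)-G^\pi(s,\sigma)$. Apply Theorem 1 to the switches $\pi\to\pi'$ and $\pi\to\sigma$, and subtract:

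$$\mathcal V(\pi')-\mathcal V(\sigma)=\sum_sG^\pi(s,\sigma)\,d^\sigma(s)+\sum_sg(s)\big(d^{\pi'}(s)-d^\sigma(s)\big).$$

The last sum is at most $\eta\sum_sG^\pi(s)$. □

**Theorem 6.** *If, in addition, $\sum_sG^\pi(s,\sigma)\le\epsilon\sum_sG^\pi(s)$, then*

$$\mathcal V(\pi')-\mathcal V(\sigma)\le\Big(\frac{\epsilon}{1-\gamma}+\eta\Big)\sum_sG^\pi(s).$$

*Proof.* Use $d^\sigma(s)\le1/(1-\gamma)$ in Corollary 5. □

**Theorem 7.** *For all $\gamma,\epsilon,\xi\in(0,1)$, there are a two-action MDP and a class $\Pi$ such that, for every current policy $\pi$, the cost-insensitive choice $\sigma$ has error at most $\epsilon$ and*

$$\mathcal V(\pi')-\mathcal V(\sigma)>\frac{1-\xi}{1-\gamma}\sum_sG^\pi(s).$$

*Proof.* In the example of Theorem 4, we have $\pi'=\pi^*$ and $G^\pi(s)=G^*(s)$ for every $\pi$ and $s$. The two statements therefore coincide. □

## 5 Future Work and Conclusions

Equation (8) holds for every realization of the tree, and we used only its mean. The proof also needs no independence between different teeth. It would be interesting to know whether suitably coupled teeth give useful comparisons of the variances or distributions of returns.

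We have shown that the policy-switching theorem expresses two ways of partitioning one tree. This proves it in full from the definitions of value and visitation, and the positive and negative results on focused learning follow in a few lines each.
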